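\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ord}{ord}

\title{Sharp Sampling Conditions for Off-the-Grid Recovery\\ of Piecewise Constant Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many low-pass Fourier samples the annihilating filter method needs in order to recover the edges of a piecewise constant image, when the edges lie on a trigonometric curve of degree $(K,L)$. Ongie and Jacob proved that about $9KL$ samples suffice for a class of non-intersecting curves. They conjectured that it suffices, for any curve, to have as many equations as unknowns, which takes about $2.92KL$ samples. We prove that this number is sufficient for almost every image. We also show that it is not sufficient for every image, and we identify the worst case. If the filter is constrained to be Hermitian, a $2K\times 3L$ block of samples recovers every edge set, with arbitrary crossings, cusps, junctions and complex amplitudes. For even degrees a block has this property if and only if it contains a $2K\times3L$ or a $3K\times 2L$ block. The same $6KL$ samples determine the whole image.
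\end{abstract}

\section{Introduction}
A step function of one variable can be recovered from finitely many Fourier coefficients by Prony's method: a linear system yields a polynomial whose roots are the jump locations. This is the basis of finite-rate-of-innovation sampling \cite{VMB}. Pan, Blu and Dragotti \cite{PBD} carried the idea to images whose discontinuities lie on the zero set of a trigonometric polynomial $\mu$. The coefficients of $\mu$ again solve a linear annihilation system, but it is much harder to decide when they are its only solution.

Ongie and Jacob \cite{OJ} gave the basic guarantee for piecewise constant images. If $\mu$ has degree $(K,L)$, they show that $(3K+1)\times(3L+1)$ samples suffice, provided the region boundaries are connected, pairwise disjoint, and each cut out by its own factor of $\mu$. A count of equations shows only that about $2.92KL$ samples are necessary. They conjectured that the necessary number is sufficient, and that the boundaries may intersect arbitrarily.

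The later results known to us leave this gap open. Ongie, Biswas and Jacob \cite{OBJ} treat random sampling, starting from the same rank guarantee, which they state for edge sets without singular points. For planar domains with an algebraic boundary of degree $d$, the linear methods of Lasserre and Putinar \cite{LP} and of Fatemi, Amini and Vetterli \cite{FAV} use moments of order about $3d$, or $2d$ for convex domains \cite{LP}. Remark 3 of \cite{FAV} reports that a nearly square system works in experiments, but gives no proof. Wageringel \cite{W} shows that finitely many moments determine the Zariski closure of the support of a signed measure.

The purpose of this paper is to close the gap. The answer is different for typical images and for the worst image. For almost every image, the necessary number of samples is sufficient (Theorem \ref{thm:generic}). For all images, with no condition on how the edges meet, $2K\times3L$ samples suffice once the filter is given the Hermitian symmetry that $\mu$ always has, and $(2K+1)\times4L$ samples suffice without that constraint (Theorem \ref{thm:all}). For even degrees, a checkerboard shows that no row or column can be removed from the $2K\times 3L$ block (Corollary \ref{cor:sharp}). We also recover the amplitudes for arbitrary edge sets (Theorem \ref{thm:amp}).

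The proof in \cite{OJ} isolates one boundary curve by factoring $\mu$ and then uses positivity. This cannot separate arcs of one irreducible curve that carry jumps of different signs. We instead read the annihilation equations as periods of differential forms on the complex curve $\mu=0$. The worst-case result then comes from two vanishing theorems and a count of zeros at infinity. The generic result comes from a dimension count and a monodromy argument. The classical ideas behind these steps are credited where they are used.

\subsection{Notation}
On $\T^2=(\mathbb R/\mathbb Z)^2$ put $z=e^{j2\pi x}$ and $w=e^{j2\pi y}$, so that the trigonometric polynomials form the ring $R=\C[z^{\pm1},w^{\pm1}]$. For finite $A\subset\mathbb Z^2$, $B_A$ is the span of the monomials with exponents in $A$. We set $\Omega=R\,dx+R\,dy$ and $\Omega_A=B_A\,dx+B_A\,dy$. The degree of a polynomial is the pair of its degrees in $z$ and $w$, and pairs are compared componentwise. Filter supports are
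\[
\Lambda=\{0,\dots,K\}\times\{0,\dots,L\},\qquad \Lambda'=\{0,\dots,K'\}\times\{0,\dots,L'\}.
\]
The sampling set is the low-pass \emph{$N_1\times N_2$ block} $\Gamma=\prod_{i=1}^2\{-\lfloor N_i/2\rfloor,\dots,\lceil N_i/2\rceil-1\}$, and $\Gamma{:}\Lambda'=\{\bm\ell\in\mathbb Z^2:\bm\ell-\Lambda'\subseteq\Gamma\}$. We call $\eta\in B_{\Lambda'}$ \emph{Hermitian} if its centered version $\widetilde\eta=e^{-j\pi(K'x+L'y)}\eta$ is real-valued. For its coefficients this means $d[\bm k]=\overline{d[(K',L')-\bm k]}$. Homology has complex coefficients.

\section{Overview}
\subsection{Image model}
An \emph{image} is a function $f=\sum_{i=1}^n a_i1_{U_i}$, where $a_i\in\C$ and the $U_i$ are the components of the complement in $\T^2$ of the zero set of a nonzero trigonometric polynomial. Such a zero set consists of finitely many points and disjoint analytic arcs of finite length. The arcs across which $f$ jumps are the \emph{edges}. Weighting each oriented edge by its jump gives a chain $\gamma=\sum_i a_i\partial U_i$, and Green's theorem reads
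\begin{equation}\label{eq:green}
\int_{\T^2}f\,d\alpha=\int_\gamma\alpha\qquad\text{for every smooth 1-form }\alpha.
\end{equation}
In particular, exact forms integrate to zero over $\gamma$.

The \emph{minimal polynomial} $\mu$ of $f$ is the product of the distinct irreducible polynomials in $\C[z,w]$ that vanish on some edge. Its degree is the \emph{degree of $f$}. By B\'ezout's theorem, an element of $R$ vanishes on all edges if and only if it is a multiple of $\mu$. Each irreducible factor of $\mu$ has infinitely many zeros on $\T^2$, so its curve is invariant under
\[
\sigma(z,w)=(1/\bar z,1/\bar w).
\]
We may therefore scale each factor, and hence $\mu$, to be Hermitian with respect to its own degree; compare \cite[Appendix A]{OJ}. The edges need not fill the zero set of $\mu$, so corners and triple junctions are allowed.

\subsection{The annihilation system}
Given the samples of $\widehat f$ on $\Gamma$, the method of \cite{OJ} looks for $\eta\in B_{\Lambda'}$ whose coefficients satisfy
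\begin{equation}\label{eq:ann}
\sum_{\bm k\in\Lambda'}d[\bm k]\,\widehat{\nabla f}[\bm\ell-\bm k]=\bm0\qquad\text{for all }\bm\ell\in\Gamma{:}\Lambda',
\end{equation}
where $\widehat{\nabla f}[\bm k]=j2\pi\bm k\widehat f[\bm k]$. The left side is a Fourier coefficient of $\eta\nabla f$. Put $M=-(\Gamma{:}\Lambda')$, a rectangle of $(N_1-K')\times(N_2-L')$ points with $M+\Lambda'=-\Gamma$. By \eqref{eq:green}, the system is equivalent to
\begin{equation}\label{eq:per}
\int_\gamma\eta\,\omega=0\qquad\text{for all }\omega\in\Omega_M.
\end{equation}
Every multiple of $\mu$ in $B_{\Lambda'}$ is a solution. The question is whether there are others.

\section{Recovery of the edge set from low-pass samples}
The results of this section and the next are proved in Appendix \ref{app:proofs}.

\subsection{Necessary conditions}
Let $f$ have degree $(K,L)$ and take $\Lambda'=\Lambda$. As observed in \cite[Proposition 4]{OJ}, the solution space of \eqref{eq:ann} can be one-dimensional only if
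\begin{equation}\label{eq:count}
2(N_1-K)(N_2-L)\ge(K+1)(L+1)-1.
\end{equation}
Some images need far more samples than this.

\begin{proposition}\label{prop:checker}
Let $K,L\ge2$ be even, and let $f=\operatorname{sgn}(\sin\pi Kx\,\sin\pi Ly)$, an image of degree $(K,L)$. Suppose that $N_1<2K$, or that $N_2<2L$, or that both $N_1<3K$ and $N_2<3L$. Then \eqref{eq:ann} with $\Lambda'=\Lambda$ has a Hermitian solution that is not a multiple of $\mu$.
\end{proposition}

Thus the conjecture of \cite{OJ} is false as a statement about all images. Without the Hermitian constraint there is a further obstruction, which occurs even for smooth edges.

\begin{proposition}\label{prop:blaschke}
Let $1\le s<K$, $N_1=4K-2s-1$ and $N_2=2K+2s-3$. There is an image of degree $(K,K)$, whose edges form disjoint smooth closed curves, for which \eqref{eq:ann} with $\Lambda'=\Lambda$ has a solution that is not a multiple of $\mu$.
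\end{proposition}

\subsection{Sufficient conditions for almost every image}
Our first theorem shows that such examples are exceptional. The Hermitian elements of $B_\Lambda$ form a real vector space, and ``almost every'' refers to Lebesgue measure.

\begin{theorem}\label{thm:generic}
Let $K<N_1\le2K$ and $L<N_2\le2L$, and assume the necessary condition \eqref{eq:count}. For almost every Hermitian $\mu\in B_\Lambda$ whose zero set divides $\T^2$ into regions $U_1,\dots,U_n$ with $n\ge2$, the following holds. For almost every $(a_i)$ in $\C^n$, or in $\mathbb R^n$, the only solutions of \eqref{eq:ann} for $f=\sum_i a_i1_{U_i}$ and $\Lambda'=\Lambda$ are the scalar multiples of $\mu$. If $K$ and $L$ are even, the same is true of the binary image $f=1_{\{\widetilde\mu>0\}}$.
\end{theorem}

The conclusion passes to any larger block. For $K,L\ge3$ we may take $N_1=K+\lceil(K+1)/\sqrt2\rceil$ and $N_2=L+\lceil(L+1)/\sqrt2\rceil$, which gives
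\[
|\Gamma|=(\tfrac32+\sqrt2)KL+O(K+L).
\]
The theorem also covers recovery of degree $(6,6)$ from $11\times11$ samples, which was observed numerically in \cite{OJ}. The guarantee given there requires $19\times19$ samples.

\subsection{Sufficient conditions for every image}
The next theorem makes no assumption on the geometry of the edges or on the amplitudes. It also allows an oversized filter.

\begin{theorem}\label{thm:all}
Let $(1,1)\le(K,L)\le(K',L')$, and let $f$ be any image of degree at most $(K,L)$, with minimal polynomial $\mu$.
\begin{enumerate}
\item[(a)] If $(N_1,N_2)\ge(2K',2L'+L)$ or $(N_1,N_2)\ge(2K'+K,2L')$, then every Hermitian solution of \eqref{eq:ann} is a multiple of $\mu$.
\item[(b)] If $N_1>2K'$, $N_2>2L'$ and
\[
\frac{N_1-2K'}{K}+\frac{N_2-2L'}{L}>2,
\]
then every solution of \eqref{eq:ann} is a multiple of $\mu$.
\end{enumerate}
\end{theorem}

The Hermitian constraint is linear over $\mathbb R$, so recovery in (a) still amounts to computing a null vector. The same symmetry underlies forward-backward linear prediction in one variable \cite{TK}.

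Part (b) applies to the $(2K'+K+1)\times(2L'+L+1)$ block. It therefore extends Theorems 1--3 of \cite{OJ}, for rectangular supports, to arbitrary edge sets. For $\Lambda'=\Lambda$ it also applies to the $(2K+1)\times4L$ block. If moreover $K=L$, its main condition is $N_1+N_2>6K$, whereas Proposition \ref{prop:blaschke} gives failures with $N_1+N_2=6K-4$. The case $s=K-1\ge4$ of that proposition shows that the constraint in (a) cannot be dropped.

Part (a) and Proposition \ref{prop:checker} together give an exact criterion.

\begin{corollary}\label{cor:sharp}
Let $K,L\ge2$ be even and $\Lambda'=\Lambda$. The minimal polynomial is, up to scaling, the only Hermitian solution of \eqref{eq:ann} for every image of degree $(K,L)$ if and only if
\[
(N_1,N_2)\ge(2K,3L)\qquad\text{or}\qquad(N_1,N_2)\ge(3K,2L).
\]
\end{corollary}

\section{Recovery of the image given its edge set}
Once an annihilating polynomial is known, it remains to find the amplitudes. Theorem 4 of \cite{OJ} does this from $(K+1)\times(L+1)$ samples under the non-intersection hypothesis. For arbitrary edge sets we use more samples, but only a third of those already collected for Theorem \ref{thm:all}(a).

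\begin{theorem}\label{thm:amp}
Let $K,L\ge1$ and $0\ne p\in B_\Lambda$. Suppose $f,g\in L^1(\T^2)$ satisfy $p\nabla f=p\nabla g=0$ as distributions. If $\widehat f=\widehat g$ on the $K\times2L$ block, then $f=g$ almost everywhere.
\end{theorem}

\begin{corollary}\label{cor:image}
Let $K,L\geq 1$. Two images of degree at most $(K,L)$ whose Fourier coefficients agree on the $2K\times3L$ block are equal almost everywhere.
\end{corollary}

\section{Discussion}
The annihilation system has two sampling thresholds: about $2.92KL$ samples for a typical image, and $6KL$ for the worst image when the filter is Hermitian. The worst case favors unequal sampling in the two directions. Indeed, the checkerboard defeats the $(3K-1)\times(3L-1)$ block, yet it is recovered from the $2K\times3L$ block.

Our lower bounds concern the system \eqref{eq:ann} on rectangular blocks, and do not exclude a nonlinear method that uses fewer samples. Theorem \ref{thm:generic} concerns the edge set only. All the results assume exact data, and we make no claim about the conditioning of the system near either threshold.

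\appendix
\section{Differential Forms on Trigonometric Curves}
Let $S=\PP^1\times\PP^1$, let $D$ be the union of the four lines $z=0,\infty$ and $w=0,\infty$, and let $S^\circ=S\setminus D=(\C^*)^2$. We extend $dx=dz/(j2\pi z)$ and $\partial_x=j2\pi z\partial_z$ to $S$, and likewise $dy$ and $\partial_y$. Sheaves are analytic, and we use Serre duality and Riemann--Roch in their standard forms \cite{H}. By the K\"unneth formula, the line bundle $\cO(a,b)$ on $S$ has
\begin{equation}\label{eq:van}
\begin{gathered}
H^0=0\ \text{ if }\min(a,b)\le-1,\qquad H^2=0\ \text{ if }\max(a,b)\ge-1,\\
H^1=0\ \text{ if }a,b\ge-1\text{ or }a,b\le-1.
\end{gathered}
\end{equation}
For a rectangle $A$ of $(a+1)\times(b+1)$ points, let $\cO(A)\cong\cO(a,b)$ be the sheaf of meromorphic functions generated by $B_A$. Its space of global sections is $B_A$. It is a \emph{monomial sheaf}, by which we mean that it is generated by one monomial in each of the four standard charts. Monomial sheaves are stable under $\partial_x$ and $\partial_y$.

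\subsection{Interpolation and residues on singular curves}\label{app:sing}
Let $q$ be a nonconstant squarefree polynomial of degree $(K_0,L_0)$, not divisible by $z$ or $w$. Let $X\subset S$ be its curve, which has no component in $D$. Let $Y\to X$ be the normalization, a disjoint union of compact Riemann surfaces, and let $Y_\infty$ be the finite set of points of $Y$ over $D$.

A meromorphic 1-form on $Y$, defined near the points over $P\in X$, is \emph{admissible at $P$} if near those points it is the pullback of a single form $\psi_1dx+\psi_2dy$ with $\psi_1,\psi_2\in\cO(M)_P$.

The first lemma adapts to $S$ the duality for logarithmic vector fields along plane curves in \cite{Se,DS}. The unequal degrees are those familiar from Dixon's resultant \cite{Di}.

\begin{lemma}\label{lem:forms}
Suppose $\cO(M)\cong\cO(d_1,d_2)$ with $(d_1,d_2)\ge(K_0-1,2L_0-1)$. Then a form on $Y$ that is admissible at every point of $X$ is the pullback of an element of $\Omega_M$.
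\end{lemma}
\begin{proof}
Since $X$ is reduced, $\psi_1dx+\psi_2dy$ pulls back to zero exactly when $\psi_1\partial_yq-\psi_2\partial_xq$ vanishes on $X$. This expression defines an exact sequence
\[
0\to\cE\to\cO^2\to\cF\to0,\qquad\cF\subseteq\cO_X(K_0,L_0).
\]
The everywhere admissible forms are the global sections of $\cF\otimes\cO(M)$, so it suffices to prove $H^1(\cE(d_1,d_2))=0$.

The sheaf $\cF$ has no nonzero section supported at a point. By the Auslander--Buchsbaum formula it has projective dimension at most one, so $\cE$ is locally free of rank two. As $\cF$ has generic rank one on each component of $X$, we have $\det\cE=\cO(-K_0,-L_0)$ and $\cE^\vee\cong\cE(K_0,L_0)$. By Serre duality, $H^1(\cE(d_1,d_2))$ is dual to $H^1(\cE(\bm e))$, where
\[
\bm e=(K_0-d_1-2,\;L_0-d_2-2)\le(-1,-L_0-1).
\]
By \eqref{eq:van}, $H^1(\cO(\bm e))=0$ and $H^0(\cO(\bm e+(K_0,L_0)))=0$. The restriction sequence for $X$ then gives $H^0(\cO_X(\bm e+(K_0,L_0)))=0$, so $H^0(\cF(\bm e))=0$. The exact sequence $H^0(\cF(\bm e))\to H^1(\cE(\bm e))\to H^1(\cO(\bm e))^2$ finishes the proof.
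\end{proof}

\begin{lemma}\label{lem:ML}
Let $\cL\cong\cO(a_1,a_2)$ be a monomial sheaf with $(a_1,a_2)\ge(-1,L_0-1)$. Let a meromorphic germ $\phi_b$ be given at each $b\in Y_\infty$. Then there is $\phi\in R$ such that, for each $P\in X\cap D$, the germs $\phi_b-\phi$ with $b$ over $P$ are the pullback of a single element of $\cL_P$.
\end{lemma}
\begin{proof}
By \eqref{eq:van}, $H^1(\cO(a_1,a_2))=0$ and $H^2(\cO(a_1-K_0,a_2-L_0))=0$. Hence $H^1(X,\cL|_X)=0$. Each local ring of $X$ has finite codimension in its normalization. So for large $t$ the given germs define a germ of $\cL(tD)|_X$ at each $P\in X\cap D$. The vanishing of $H^1(X,\cL|_X)$ gives a global section of $\cL(tD)|_X$ that agrees with these germs modulo $\cL|_X$. For large $t$ this section extends to $S$, by \eqref{eq:van}, and the extension lies in $R$.
\end{proof}

The next lemma is a form of Rosenlicht's description of regular differentials on a singular curve \cite[Chapter IV]{Serre}.

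\begin{lemma}\label{lem:res}
Let $P\in X$ lie in the chart $(z,w)\in\C^2$. Let $\alpha$ be a meromorphic form on $Y$ near the points $b$ over $P$, and let $u_b\in\C$. Suppose $\sum_bu_b\Res_b(g\alpha)=0$ for all $g\in\cO_P$. Then the function $(\alpha\wedge dq)/(dz\wedge dw)$ on $Y$ is holomorphic at each $b$ with $u_b\ne0$.
\end{lemma}
\begin{proof}
Choose affine coordinates $(s,t)$ centered at $P$ in which $q$ is a unit times a Weierstrass polynomial $\prod_i(t-t_i(s))$. Write $\alpha=h\,ds$. The function in question is then a constant multiple of $h\,\partial_tq$. Let $h_i(s)$ and $u_i$ be the values of $h$ and $u$ on the sheet $t=t_i(s)$. For $m\ge0$ the function $g_m(s)=\sum_iu_ih_it_i^m$ is single-valued and meromorphic at $0$. The hypothesis with $g=s^kt^m$, for all $k\ge0$, shows that $g_m$ is holomorphic. Fix $i$ and expand $\prod_{i'\ne i}(t-t_{i'})=\sum_mc_m(s)t^m$. The $c_m$ are bounded, so
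\[
u_ih_i\prod_{i'\ne i}(t_i-t_{i'})=\sum_mc_mg_m
\]
is bounded as $s\to0$. Thus $h\,\partial_tq$ is bounded on every branch with $u_b\ne0$.
\end{proof}

\subsection{Periods and monodromy on smooth curves}
In this subsection $K,L\ge2$ and $\Lambda'=\Lambda$. Let $\cU\subset B_\Lambda$ be the set of $p$ whose zero curve $X_p\subset S$, as a section of $\cO(\Lambda)$, is smooth, avoids the four corners of $D$, and is transverse to $D$. This set is nonempty and Zariski open, hence connected. Each $X_p$ is connected, of genus $(K-1)(L-1)\ge1$. The curves $X_p^\circ=X_p\cap S^\circ$ form a locally trivial fibration over $\cU$. Put
\[
V_p=\ker\bigl(H_1(X_p^\circ)\to H_1(S^\circ)\bigr),\qquad Q=d\,\Omega_{-\Gamma}.
\]
Each $\gamma\in V_p$ defines $F_\gamma\in Q^*$ by $F_\gamma(d\alpha)=\int_\gamma\alpha$. This is well defined because $\gamma$ bounds in $S^\circ$.

The following is an analogue of the exactness theorems of Ilyashenko and Gavrilov for Abelian integrals; see \cite{G}.

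\begin{lemma}\label{lem:fill}
Let $K<N_1\le2K$, $L<N_2\le2L$ and $p\in\cU$. Every $F\in Q^*$ that vanishes on $d(p\,\Omega_M)$ equals $F_\gamma$ for some $\gamma\in V_p$.
\end{lemma}
\begin{proof}
By linear duality, we must show that if $\alpha\in\Omega_{-\Gamma}$ has zero integral over every $\gamma\in V_p$, then $d\alpha\in d(p\,\Omega_M)$.

The periods of $\alpha$ on $X_p^\circ$ factor through $H_1(S^\circ)$. We can therefore make them all zero by subtracting a constant combination of $dx$ and $dy$, which lies in $\Omega_{-\Gamma}$ because $\bm0\in\Gamma$. Then $\alpha=dg$ on $X_p^\circ$ for a holomorphic function $g$. At a point of $X_p$ on $z=0$, $z$ is a local coordinate and $\alpha=O(z^{-a-1})dz$, where $-a\le0$ is the least first coordinate in $-\Gamma$. Hence $g=O(z^{-a})$. The other three lines are similar, so $g$ is a section of $\cO(-\Gamma)|_{X_p}$. Since $H^1(\cO(M))=0$, it extends to an element $g\in B_{-\Gamma}$.

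Now $\alpha-dg=\psi_1dx+\psi_2dy$ lies in $\Omega_{-\Gamma}$ and pulls back to zero on $X_p$. By smoothness and transversality, the sections $\partial_xp,\partial_yp$ of $\cO(\Lambda)$ have no common zero on $X_p$. Hence $(\psi_1,\psi_2)=h\nabla p$ on $X_p$, for a section $h$ of $\cO(M)|_{X_p}$. The obstruction to extending $h$ to $S$ lies in $H^1(\cO(N_1-2K-1,N_2-2L-1))$, which is zero by \eqref{eq:van}. So we may take $h\in B_M$. Then $\alpha-dg-h\,dp=p\,\omega$ with $\omega\in\Omega_M$, and $d\alpha=d\bigl(p(\omega-dh)\bigr)$.
\end{proof}

We use the following facts from Lefschetz theory \cite{La}, \cite[Chapters 2--3]{V}, for the very ample system $|\cO(K,L)|$ on the simply connected surface $S$. Outside a subset of codimension two, each singular member has just one singular point, a node. A loop around such a member acts on homology by the transvection $\xi\mapsto\xi\pm\langle\xi,\delta\rangle\delta$, where $\delta$ is the vanishing cycle and $\langle\cdot,\cdot\rangle$ is the intersection form. These transvections generate the monodromy group on $H_1(X_p)$. The vanishing cycles span $H_1(X_p)$ and form a single orbit up to sign. The next proof is a variant, for punctured curves, of the standard argument that such groups are large; compare \cite[\S4.4]{De}.

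\begin{lemma}\label{lem:mono}
Let $Z\subsetneq V_p$ be Zariski closed and invariant under $\pi_1(\cU,p)$. Then every element of $Z$ maps to zero in $H_1(X_p)$.
\end{lemma}
\begin{proof}
Consider paths in $\cU$ from $p$ to one-nodal curves that avoid the corners and are transverse to $D$. Let $\Delta\subset H_1(X_p^\circ)$ be the set of their vanishing cycles, with both signs. Each of them shrinks to a point of $S^\circ$, so $\Delta\subset V_p$. The corresponding monodromy is a Dehn twist, so the transvection formula also holds on $H_1(X_p^\circ)$.

We first show that $\Delta$ spans $V_p$. By parallel transport we may assume that $p$ is generic. The section $zw$ of $\cO(\Lambda)$ vanishes on $D$, because $K,L\ge2$. So the curves $p=t\,zw$, $t\in\C$, all meet $D$ transversally in the same points. For generic $p$ this line of curves misses the exceptional set of codimension two, so each singular member has a single node. The total space of the family is proper over $\C$, and removing the constant sections given by $X_p\cap D$ leaves $S^\circ$. Thus $p/(zw):S^\circ\to\C$ is a Lefschetz fibration. Up to homotopy, $S^\circ$ is obtained from $X_p^\circ$ by attaching discs along elements of $\Delta$. These elements therefore span $V_p$.

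Write a bar for images in $H_1(X_p)$. Every loop of smooth members based at $p$ can be deformed into $\cU$. Hence $\bar\Delta$ is monodromy invariant, and so it is the set of all vanishing cycles. Its elements are nonzero, since the genus is positive.

Suppose $\gamma\in Z$ and $\bar\gamma\ne0$. Let $W$ be maximal among subspaces that are spanned by elements of $\Delta$ and satisfy $\gamma+W\subseteq Z$. Suppose $\delta\in\Delta$ is not orthogonal to all of $\gamma+W$. For a dense set of $\xi\in\gamma+W$ we have $\langle\xi,\delta\rangle\ne0$. For such $\xi$, the set $Z$ contains $\xi+m\langle\xi,\delta\rangle\delta$ for all integers $m$, and hence contains $\xi+\C\delta$. Thus $\gamma+W+\C\delta\subseteq Z$, and $\delta\in W$.

So every $\delta\in\Delta$ either lies in $W$ or is orthogonal to both $\gamma$ and $W$. Since $\bar\gamma\ne0$, some $\delta$ lies in $W$. The same alternative shows that $\bar W$ is stable under all the transvections. Hence $\bar W=H_1(X_p)$, and no $\delta$ is orthogonal to $W$. It follows that $\Delta\subset W$, so $W=V_p$ and $Z=V_p$, a contradiction.
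\end{proof}

\section{Proofs of the Sampling Results}\label{app:proofs}
\subsection{Proof of Proposition \ref{prop:checker}}
Write $f=s_K(x)s_L(y)$, where $s_K(x)=\operatorname{sgn}\sin\pi Kx$. The system says that the Fourier coefficients of $\widetilde\eta\nabla f$ vanish at those $\bm\ell$ for which the lattice rectangle with center $\bm\ell$ and half-widths $K/2,L/2$ lies in $\Gamma$.

If $N_1<2K$, all such $\bm\ell$ have $|\ell_1|<K/2$. Take $\widetilde\eta=\sin\pi Ly$. Then $\widetilde\eta\,\partial_yf=0$, and the first frequencies of $\widetilde\eta\,\partial_xf=s_K'(x)|\sin\pi Ly|$ are odd multiples of $K/2$. So $\eta$ is a solution. The case $N_2<2L$ is symmetric.

If $N_1<3K$ and $N_2<3L$, all such $\bm\ell$ have $|\ell_1|<K$ and $|\ell_2|<L$. Take $\widetilde\eta=\cos\pi Kx\cos\pi Ly$. Then $\widetilde\eta\,\partial_xf$ is a measure in $x$ times $s_L(y)\cos\pi Ly$. The last function has period $1/L$ and mean zero, so it has no frequency with $|\ell_2|<L$. The same reasoning applies to $\widetilde\eta\,\partial_yf$, so $\eta$ is a solution. Neither choice of $\eta$ vanishes on all the edges.\qed

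\subsection{Proof of Proposition \ref{prop:blaschke}}
Let $\epsilon=e^{j2\pi/K}$ and $\zeta(w)=(2w-1)/(2-w)$. The curves $C_i=\{z=\epsilon^i\zeta(w),\ |w|=1\}$, $0\le i<K$, are disjoint translates of one circle in $\T^2$. Since $\sum_i\epsilon^{-is}=0$, the cycle $\gamma=\sum_i\epsilon^{-is}C_i$ is the chain of an image. Up to scaling, its minimal polynomial is $z^K(2-w)^K-(2w-1)^K$.

Choose polynomials $\rho_0,\rho_1$ of degree at most $K$ with
\[
\rho_0(w)(2-w)^K+\rho_1(w)(2w-1)^K=(2w-1)^{K-s+1}w^{K+s-1}.
\]
They exist because the left side defines a linear map $\C^{2K+2}\to\C^{2K+1}$ with one-dimensional kernel. On every $C_i$, the polynomial $\eta=\rho_0+z^K\rho_1$ equals $h(w)=(2w-1)^{K-s+1}w^{K+s-1}(2-w)^{-K}$, which is nonzero. For $\theta=dx$ or $dy$,
\[
\int_\gamma\eta\,z^{m_1}w^{m_2}\theta=\Bigl(\sum_i\epsilon^{i(m_1-s)}\Bigr)\oint_{|w|=1}h\,\zeta^{m_1}w^{m_2}\theta,
\]
where on the right $j2\pi\theta$ is $d\zeta/\zeta$ or $dw/w$. For $\bm m\in M$ we have $m_1>s-2K$ and $m_2\ge2-K-s$. The sum vanishes unless $m_1\equiv s\pmod K$, and in that case $m_1\ge s-K$. The integrand is then holomorphic on the closed unit disc, so the integral vanishes. Thus \eqref{eq:per} holds.\qed

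\subsection{Proof of Theorem \ref{thm:generic}}
Put $\nu=|\Lambda|$ and $r=2|M|$. The hypotheses give $\nu-1\le r\le2KL$, which forces $K,L\ge2$. For $F\in Q^*$, let $T_F$ be the $r\times\nu$ matrix of the pairing $(\omega,\eta)\mapsto F(d(\eta\omega))$ on $\Omega_M\times B_\Lambda$. By \eqref{eq:per}, the system for an image with chain $\gamma$ is $T_{F_\gamma}\eta=0$. We first find abstract data $F$ for which $T_F$ has rank $\nu-1$, by a dimension count in the spirit of \cite{E}. We then transfer this rank to actual images.

\medskip\noindent\emph{Step 1: few products $\eta\omega$ are closed.} Let
\[
\mathcal D=\{([\eta],[\omega])\in\PP(B_\Lambda)\times\PP(\Omega_M):d(\eta\omega)=0\}.
\]
A form in $\Omega$ is closed exactly when each of its terms $z^{k_1}w^{k_2}(c_1dx+c_2dy)$ satisfies $k_1c_2=k_2c_1$. Take $\theta=dx+\sqrt2\,dy$. If $\eta\psi\theta$ is closed and nonzero, then $\eta\psi$ is constant, so $\psi$ is a monomial. Hence the projection of $\mathcal D$ to $\PP(\Omega_M)$ meets the linear subspace $\PP(B_M\theta)$ in a finite set. That subspace has codimension $|M|$, so the projection has dimension at most $|M|$.

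Now fix $\omega\ne0$, with lexicographically leading term $z^{m_1}w^{m_2}(c_1dx+c_2dy)$. If $\eta\omega$ is closed, the leading exponent $\bm k$ of $\eta$ satisfies $(k_1+m_1)c_2=(k_2+m_2)c_1$. At most $\max(K,L)+1$ points of $\Lambda$ satisfy this equation. The dimension of a space of polynomials is the number of its leading exponents, so the fiber of $\mathcal D$ over $[\omega]$ has dimension at most $\max(K,L)$. Therefore
\begin{equation}\label{eq:dimD}
\dim\mathcal D\le KL+\max(K,L)\le\nu-3.
\end{equation}

\noindent\emph{Step 2: abstract data of rank $\nu-1$.} Let
\[
I=\{([\eta],F)\in\PP(B_\Lambda)\times Q^*:T_F\eta=0\},\qquad d_0=\dim Q+\nu-1-r.
\]
Since $I$ is defined by $r$ equations, each of its components has dimension at least $d_0$. Let $\Sigma_k$ be the set of $[\eta]$ for which the map $\omega\mapsto d(\eta\omega)$ on $\Omega_M$ has a $k$-dimensional kernel. Over $\Sigma_k$, the fibers of $I$ have dimension $\dim Q-r+k$. For $k\ge1$, \eqref{eq:dimD} gives $\dim\Sigma_k+k-1\le\nu-3$, so the part of $I$ over $\Sigma_k$ has dimension at most $d_0-1$. Hence $I$ is the closure of a vector bundle over the open set $\Sigma_0$, and is irreducible of dimension $d_0$.

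The image of $I$ in $Q^*$ is $\{F:\operatorname{rank}T_F\le\nu-1\}$. The $r\times\nu$ matrices of rank at most $\nu-1$ form an irreducible variety of codimension $r-\nu+1$. Its preimage under the linear map $F\mapsto T_F$ contains $0$, and so has dimension at least $\dim Q-(r-\nu+1)=d_0$. Thus the general fiber of $I$ over its image is finite. These fibers are the projective spaces $\PP(\ker T_F)$, so $\operatorname{rank}T_F=\nu-1$ on a nonempty open subset of $I$.

By irreducibility, this subset contains a point $([p_1],F)$ with $p_1\in\cU$. By Lemma \ref{lem:fill}, $F=F_{\gamma_1}$ for some $\gamma_1\in V_{p_1}$.

\medskip\noindent\emph{Step 3: analytic continuation.} Fix $p_0\in\cU$. Transporting $\gamma\in V_{p_0}$ along paths makes $T_{F_\gamma}$ a holomorphic matrix function on the universal cover of $\cU$, depending linearly on $\gamma$. Let $Z$ be the set of $\gamma$ for which all its minors of order $\nu-1$ vanish identically. This set is Zariski closed and monodromy invariant, and $Z\ne V_{p_0}$ by Step 2. Lemma \ref{lem:mono} and the identity theorem give the following statement.
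\begin{quote}
$(*)$ If $\gamma\in V_{p_0}$ is nonzero in $H_1(X_{p_0})$, then some minor of order $\nu-1$ of $T_{F_\gamma}$ is a nonzero holomorphic function of $p$ near $p_0$.
\end{quote}

\noindent\emph{Step 4: real curves.} The Hermitian polynomials are a real form of $B_\Lambda$. So a nonzero holomorphic germ restricts to a nonzero real-analytic germ on them, and almost all of them lie in $\cU$. Let $p_0\in\cU$ be Hermitian, with $n\ge2$ regions. Its zero set $C\subset\T^2$ is the fixed set of $\sigma$ on $X_{p_0}$. It consists of disjoint circles on which $\nabla\widetilde p_0\ne0$. We claim that some $\gamma_a=\sum_ia_i\partial U_i\in V_{p_0}$ is nonzero in $H_1(X_{p_0})$.

If $K$ and $L$ are even, take the boundary of $\{\widetilde p_0>0\}$. The form $dx/\partial_y\widetilde p_0=-dy/\partial_x\widetilde p_0$ is holomorphic on $X_{p_0}$. Indeed, near $z=0$ it is a unit times $z^{K/2-1}dz$, and the other lines are similar. Its integral over this boundary is $\pm\int_Cds/|\nabla\widetilde p_0|\ne0$.

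If $K$ or $L$ is odd, take $\partial U_1$. By Klein's classical dichotomy for real curves, $X_{p_0}\setminus C$ is either connected or has two components, each bounded by all of $C$. So if $\partial U_1$ were null-homologous, it would contain every circle of $C$ with nonzero weight. Then $(2\cdot1_{U_1}-1)\widetilde p_0$ would never change sign on $\mathbb R^2$. This is impossible, since that function is antiperiodic in one variable. The claim follows.

For Hermitian $\mu$ in a small ball about $p_0$, the regions vary by an isotopy, and the chain of $\sum_ia_i1_{U_i}$ is the transport of $\gamma_a$. By $(*)$, some minor of order $\nu-1$ of the system is real-analytic in $\mu$, polynomial in $a$, and not identically zero. For almost every $\mu$ in the ball it is a nonzero polynomial in $a$, and so is nonzero for almost every real or complex $a$. In the even case $(*)$ also applies directly to the binary image. Wherever such a minor is nonzero, the solution space is $\C\mu$. Countably many balls cover the polynomials under consideration, which proves the theorem.\qed

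\subsection{A degree inequality for spurious solutions}
Theorems \ref{thm:all} and \ref{thm:amp} both follow from the next result.

\begin{proposition}\label{prop:key}
Let $K,L\ge1$ and $K',L'\ge0$. Let $f$ have degree at most $(K,L)$, and assume
\[
N_1\ge K'+\max(K,K'),\qquad N_2\ge L'+L+\max(L,L').
\]
Suppose $\eta\in B_{\Lambda'}$ solves \eqref{eq:ann} and is not a multiple of $\mu$. Let $q$ be the product of the irreducible factors of $\mu$ that do not divide $\eta$, and let $(K_0,L_0)\ne(0,0)$ be its degree. Then
\begin{equation}\label{eq:key}
N_1L_0+N_2K_0\le2K_0L_0+\kappa\,(K'L_0+L'K_0)
\end{equation}
with $\kappa=2$. If $\eta$ is Hermitian, \eqref{eq:key} holds with $\kappa=1$.
\end{proposition}

\begin{proof}
Use the notation of Appendix \ref{app:sing} for this $q$. The polynomial $\eta$ vanishes on every edge not contained in $X$, and vanishes identically on no component of $Y$. The involution $\sigma$ lifts to each component of $Y$ and fixes no point of $Y_\infty$.

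Choose $\bm v\in\mathbb R^2$ so that $\bm v\cdot\nabla q$ vanishes identically on no component of $Y$. This is possible because each component excludes at most one direction. Put
\[
\theta=v_2\,dx-v_1\,dy,\qquad q'=e^{j\pi(K_0x+L_0y)}\,\bm v\cdot\nabla\widetilde q .
\]
Then $q'$ is a Hermitian section of $\cO(K_0,L_0)$, and $\theta\wedge dq=q'\,dx\wedge dy$ along $X$. In particular $\theta$ is nonzero on every component of $Y$.

\medskip\noindent\emph{Step 1: the periods are combinations of residues.} Let $W\subseteq\C^{Y_\infty}$ consist of the vectors $(\Res_b\eta\omega_b)_b$, where the family of germs $(\omega_b)$ is admissible at each point of $X\cap D$. We claim that for $\omega\in\Omega$,
\begin{equation}\label{eq:claim}
(\Res_b\eta\omega)_b\in W\quad\Longrightarrow\quad\int_\gamma\eta\omega=0.
\end{equation}
Choose an admissible family $(\omega_b)$ giving the same residues. Each $\eta(\omega-\omega_b)$ has a meromorphic primitive at $b$, which we write as $\eta^2\phi_b$. Define
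\[
d_\eta\phi=2\phi\,d\eta+\eta\,d\phi,\qquad\text{so that}\qquad d(\eta^2\phi)=\eta\,d_\eta\phi .
\]
Then $\omega-\omega_b=d_\eta\phi_b$.

The monomial sheaf $\cL=\cO(M)\otimes\cO(\Lambda')^{-1}$ has degree $(N_1-2K'-1,N_2-2L'-1)\ge(-1,L_0-1)$. Let $\phi\in R$ be given by Lemma \ref{lem:ML}. The operator $d_\eta$ sends local sections of $\cL$ to forms with coefficients in $\cO(M)$. Hence
\[
\omega-d_\eta\phi=\omega_b+d_\eta(\phi_b-\phi)
\]
is admissible at every point of $X\cap D$. It is admissible elsewhere because it belongs to $\Omega$. The degree of $\cO(M)$ is $(N_1-K'-1,N_2-L'-1)\ge(K_0-1,2L_0-1)$. By Lemma \ref{lem:forms}, $\omega-d_\eta\phi$ agrees on $Y$ with some $\omega'\in\Omega_M$.

Thus $\eta\omega=\eta\omega'+d(\eta^2\phi)$ along the edges contained in $X$. The same identity holds along the other edges, where all three terms vanish. Now \eqref{eq:per} and \eqref{eq:green} give \eqref{eq:claim}.

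By \eqref{eq:claim}, the functional $\omega\mapsto\int_\gamma\eta\omega$ factors through the residue map $\Omega\to\C^{Y_\infty}/W$. So there is a vector $(u_b)$ that annihilates $W$ and satisfies
\begin{equation}\label{eq:u}
\int_\gamma\eta\omega=\sum_{b\in Y_\infty}u_b\Res_b(\eta\omega)\qquad\text{for all }\omega\in\Omega.
\end{equation}

\noindent\emph{Step 2: $u_b$ and $u_{\sigma b}$ are never both zero.} Suppose they are, and let $Y_1$ be the component containing $b$ and $\sigma b$. Let $\mathcal A$ be the algebra of meromorphic functions on $Y_1$ with no poles outside $\{b,\sigma b\}$.

The coordinate ring of $Y_1\setminus Y_\infty$ is a finite module over the image of $R$, so its elements have a common denominator. Multiply this denominator by the factors of $q$ belonging to the other components. We obtain $c\in R$, nonzero on $Y_1$, with the following property: for each $g\in\mathcal A$, some element of $R$ equals $cg$ on $Y_1$ and zero on the rest of $Y$. By Riemann--Roch there is a nonzero $g_0\in\mathcal A$ such that $\beta=\eta\,c\,g_0\theta$ has no poles on $Y_1$ outside $\{b,\sigma b\}$. Let $\gamma_1$ be the part of $\gamma$ carried by $Y_1$. Then \eqref{eq:u} gives
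\[
\int_{\gamma_1}g\beta=0\qquad\text{for all }g\in\mathcal A.
\]

The chain $\gamma_1$ lies in the compact fixed set of $\sigma$ on $Y_1$. On that set $\mathcal A$ contains the constants and separates points. It is also closed under conjugation there, since $\overline{g\circ\sigma}\in\mathcal A$. By the Stone--Weierstrass theorem, the measure defined by $\beta$ on $\gamma_1$ is zero. But $Y_1$ carries an edge with nonzero jump, and the nonzero meromorphic form $\beta$ cannot vanish along an arc. This is a contradiction.

\medskip\noindent\emph{Step 3: counting zeros.} Let $\ord_b\eta$ and $\ord_bq'$ denote orders of vanishing as sections of $\cO(K',L')$ and $\cO(K_0,L_0)$. Regarding $z$ and $w$ as meromorphic functions on $Y$, put
\[
m_b=\tfrac12N_1|\ord_bz|+\tfrac12N_2|\ord_bw|.
\]
We claim that
\begin{equation}\label{eq:ord}
u_b\ne0\quad\Longrightarrow\quad\ord_b\eta+\ord_bq'\ge m_b.
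\end{equation}
After inverting $z$ or $w$ if necessary, and renormalizing $\eta$, $q$ and $q'$ by monomials, we may assume that $b$ lies over a point $P$ of the chart $\C^2$. There $\cO(M)$ is generated by $z^{-a_1}w^{-a_2}$, where $a_i+1\ge N_i/2$ because $\Gamma$ is a low-pass block. Since $(u_b)$ annihilates $W$, Lemma \ref{lem:res} applies to $\alpha=\eta z^{-a_1}w^{-a_2}\theta$. The form $dx\wedge dy$ is a constant multiple of $dz\wedge dw/(zw)$, so the lemma says that $\eta\,q'z^{-a_1-1}w^{-a_2-1}$ is holomorphic at $b$. This proves \eqref{eq:ord}.

By Step 2 we can choose a set $J\subset Y_\infty$ that contains exactly one point of each pair $\{b,\sigma b\}$, with $u_b\ne0$ on $J$. On $Y$, the function $z$ has $L_0$ zeros and $L_0$ poles, and $w$ has $K_0$ of each. Since $m_b=m_{\sigma b}$,
\[
\sum_{b\in J}m_b=\tfrac12(N_1L_0+N_2K_0).
\]
The section $q'$ has $2K_0L_0$ zeros on $Y$. Its divisor is $\sigma$-invariant, so at most $K_0L_0$ of them lie in $J$. The section $\eta$ has $K'L_0+L'K_0$ zeros on $Y$, and if it is Hermitian at most half of them lie in $J$. Summing \eqref{eq:ord} over $J$ gives \eqref{eq:key}.
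\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
Any degree $(K_0,L_0)\ne(0,0)$ that is at most $(K,L)$ satisfies
\begin{equation}\label{eq:strict}
KL_0+2LK_0>2K_0L_0 ,
\end{equation}
as one sees by treating $L_0>0$ and $L_0=0$ separately.

For (a), we may assume by symmetry that $(N_1,N_2)\ge(2K',2L'+L)$. If a Hermitian solution were not a multiple of $\mu$, Proposition \ref{prop:key} would give $K'L_0+(L'+L)K_0\le2K_0L_0$. This contradicts \eqref{eq:strict}.

For (b), put $e_1=(N_1-2K')/K$ and $e_2=(N_2-2L')/L$. Both are positive, and by symmetry we may assume $e_2>1$. If a solution were not a multiple of $\mu$, Proposition \ref{prop:key} would give $e_1KL_0+e_2LK_0\le2K_0L_0$. The left side is positive, so $K_0L_0>0$. Dividing by $K_0L_0$ yields $e_1+e_2\le2$, contrary to the hypothesis.\qed

\subsection{Proof of Theorem \ref{thm:amp} and Corollary \ref{cor:image}}
The gradient of $h=f-g$ vanishes off the zero set of $p$. So $h$ agrees almost everywhere with an image whose minimal polynomial divides $p$. The Hermitian polynomial $\eta=1$ solves \eqref{eq:ann} for $h$, with $K'=L'=0$ and $(N_1,N_2)=(K,2L)$. If $h$ had an edge, Proposition \ref{prop:key} would contradict \eqref{eq:strict}. Hence $h$ is constant, and $\widehat h[\bm0]=0$ gives $h=0$. This proves the theorem.

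For the corollary, call the images $f$ and $g$. Multiply the minimal polynomial of $g$ by powers of $1+z$ and $1+w$ to obtain a Hermitian polynomial $p$ of degree $(K,L)$. It solves \eqref{eq:ann} for $g$ with $\Lambda'=\Lambda$, and hence also for $f$. Theorem \ref{thm:all}(a) gives $p\nabla f=0$, and Theorem \ref{thm:amp} then gives $f=g$.\qed

\end{document}
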